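\documentclass{article}
\usepackage{amsmath,amssymb,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent\textbf{Proof: }}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{^{\rm T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Many Features Does $\ell_1/\ell_q$ Norm Regularization Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_1/\ell_q$ norm is a standard penalty for selecting features that are
shared by several regression tasks. For one task and $m$ samples, some optimal
model uses at most $m$ features. We ask what replaces this guarantee for $k$
tasks, and how the answer depends on $q\in(1,\infty)$. We determine the
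worst-case number of features exactly. For $m\ge2$, it stays bounded as $k$
grows if and only if $p=q/(q-1)$ is an even integer, and it is then given by the
Alexander--Hirschowitz theorem. For models within a factor $1+\epsilon$ of
optimal, the number of features can be bounded independently of $k$, and the
dividing point is $q=2$. When $q\ge2$, backward elimination needs about
$(q-1)m/(2\epsilon)$ features, and the constant $(q-1)/2$ is optimal. When
$q<2$ and $\epsilon$ is fixed, order $m^{p/2}$ features are necessary and
sufficient. All our constructions leave the fitted values unchanged.
\end{abstract}

\section{Introduction}

Sparsity is the main reason for using the $\ell_1$ penalty and its extensions.
In multi-task learning and joint sparse recovery, $k$ tasks share a design
matrix $A\in\R^{m\times d}$, with $m$ samples and $d$ features. Given responses
$Y\in\R^{m\times k}$ and $\lambda>0$, one solves
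\begin{equation}\label{eq:main}
 \min_{W\in\R^{d\times k}} f(W)\equiv\frac12\|AW-Y\|_F^2+\lambda\varpi(W),
 \qquad \varpi(W)=\sum_{i=1}^d\|w_i\|_q ,
\end{equation}
where $w_i$ is the $i$-th row of $W$. Feature $i$ is selected if $w_i\ne0$.
Liu and Ye~\cite{LiuYe} gave an efficient algorithm for every $q$, and used
(\ref{eq:main}) to compare different values of $q$ experimentally.

Once $q$ can be chosen freely, it is natural to ask how much sparsity each
choice guarantees. When $k=1$, problem (\ref{eq:main}) is the Lasso. It always
has a solution with at most $m$ features, and the solution is unique for almost
every design~\cite{Tibshirani}. We study the corresponding question for $k$
tasks and $1<q<\infty$: how many features can an optimal, or nearly optimal,
model be forced to use? Throughout, $p=q/(q-1)$.

\subsection{Sparsity Bounds Applicable for (\ref{eq:main})}

Carath\'eodory's theorem gives a solution with at most $mk$ features, for any
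norm on the rows; see~\cite{Boyer}. This bound does not distinguish between
values of $q$, and it says nothing once $k\ge d/m$.

Subspace embeddings give bounds for nearly optimal models. By duality, it is
enough to approximate the function
$\theta\mapsto\sum_i\|w_i\|_q|\ip{a_i}{\theta}|^p$, where $a_i$ is the $i$-th
column of $A$, by a short sum of nearly the same total weight. Sampling by Lewis
weights~\cite{Lewis,BLM,WY} achieves accuracy $\epsilon$ with
$m^{\max(1,p/2)}\epsilon^{-2}$ terms, up to logarithmic factors. An embedding is
more than (\ref{eq:main}) requires, however, so lower bounds for embeddings do
not apply here. We will see that the logarithms are unnecessary, and that the
exponent of $\epsilon$ can be improved for every $q$.

\subsection{Main Contributions}

Our first result is an exact count (Theorems~\ref{th:count}
and~\ref{th:formula}). For $m\ge2$, the largest possible number of features in a
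sparsest solution of (\ref{eq:main}) is
\begin{equation}\label{eq:formula}
 D_q(m,k)=
 \begin{cases}
 mk, & p\text{ not an even integer},\\
 mr-r(r-1)/2,\quad r=\min(m,k), & p=2,\\
 \min\bigl\{mk,\binom{m+p-1}{p}\bigr\}, & p=4,6,8,\ldots,
 \end{cases}
\end{equation}
with three exceptions, all at $q=4/3$:
\begin{equation}\label{eq:exceptions}
 D_{4/3}(3,5)=14,\qquad D_{4/3}(4,9)=34,\qquad D_{4/3}(5,14)=69 .
\end{equation}
The count is attained on an open set of data. For example, with $3$ samples and
$1000$ tasks it equals $6$ for $q=2$, $15$ for $q=4/3$, and $3000$ for $q=3/2$.

Our second result concerns the cost of using fewer features.

\begin{definition}[Price of Sparsity]
For $N\ge m$, let $\rho_q(m,N)$ be the infimum of all $\rho\ge1$ with the
following property. For all $d,k$, all $A\in\R^{m\times d}$ and all
$W\in\R^{d\times k}$, some $W'$ with at most $N$ nonzero rows satisfies $AW'=AW$
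and $\varpi(W')\le\rho\,\varpi(W)$.
\end{definition}

This is also the worst-case factor by which a limit of $N$ features raises the
optimal value of (\ref{eq:main}) (Lemma~\ref{le:ratio}).
Theorems~\ref{th:elim}--\ref{th:lowsmall} show that
\begin{align}
 \rho_q(m,N)&=1+(1+o(1))\frac{(q-1)m}{2N}
   &&\text{for }q\ge2,\quad m\ll N\ll m^2,\label{eq:sumlarge}\\
 \rho_q(m,N)&=\Theta_q\bigl(\max\{1,\sqrt m\,N^{-1/p}\}\bigr)
   &&\text{for }q<2,\quad N\ge4m.\label{eq:sumsmall}
\end{align}
For $q\ge2$, a factor $1+\epsilon$ therefore takes
$(1+o(1))(q-1)m/(2\epsilon)$ features in the worst case, as $\epsilon\to0$ and
$\epsilon m\to\infty$. For $q<2$ and $0<\epsilon\le1$, we show that
$O_q(m^{p/2}\epsilon^{-2/q})$ features suffice, while every constant factor
requires order $m^{p/2}$.

\subsection{Related Work}

The closest earlier results concern $q=2$.

$\ell_1/\ell_2$-Regularization: Shenouda et al.~\cite{Shenouda} proved the bound
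$\min(m^2,mk)$, together with a refinement in terms of ranks, and used it to
compress neural networks. Minimizing the $\ell_1/\ell_2$ norm subject to $AW=Y$
is equivalent to an $A$-optimal design problem~\cite[Theorem~4.1]{Sagnol}. In
that language, the case $p=2$ of (\ref{eq:formula}) is a classical bound on the
support of a design~\cite[Chapter~8]{Pukelsheim}. The rounding theorem of
Nikolov, Singh and Tantipongpipat~\cite{NST} gives
$\rho_2(m,N)\le(N/(N-m+1))^{1/2}$. Their matching lower bound is for designs
with integer multiplicities, whereas ours allows arbitrary weights. Backward
elimination was analyzed for Euclidean subset selection in~\cite{deHoog,Avron}.

$\ell_1/\ell_q$-Regularization: Algorithms~\cite{LiuYe} and statistical
guarantees under sparse models~\cite{LiuZhang} are available for general $q$. To
our knowledge, the counts (\ref{eq:formula})--(\ref{eq:sumsmall}) have not been
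determined for any $q\ne2$ in $(1,\infty)$.

Even exponents: The special role of even $p$ is familiar from $\ell_p$
embeddings and sketches~\cite{LWW}. The Alexander--Hirschowitz
theorem~\cite{AH,BO} has been used in learning theory to study networks with
polynomial activations~\cite{KTB}. In our setting the model is linear, and the
polynomials come from the dual of the penalty.

\subsection{Notation}

We write the rows $w_i$ as column vectors, so that $AW=\sum_ia_iw_i\T$. The
support of $W$ is $\{i:w_i\ne0\}$, and $W$ is $N$-sparse if its support has at
most $N$ elements. As in~\cite{LiuYe}, $x^{(s)}$ has the components
${\rm sgn}(x_t)|x_t|^s$. For $x\ne0$, the gradient
$\nabla\|x\|_q=(x/\|x\|_q)^{(q-1)}$ has $\ell_p$ norm one. Since $(p-1)(q-1)=1$,
\begin{equation}\label{eq:grad}
 x=\|x\|_q\,(\nabla\|x\|_q)^{(p-1)},\qquad \ip{\nabla\|x\|_q}{x}=\|x\|_q .
\end{equation}
The columns of a matrix $\Theta\in\R^{m\times k}$ are
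$\theta_1,\ldots,\theta_k$. The standard basis vectors are $e_i$.

\section{The Number of Selected Features}

We first reduce the count to the dimension of a linear space, and then compute
that dimension.

\subsection{Properties of the Optimal Solution to (\ref{eq:main})}

\begin{definition}[Auxiliary Function $G_\Theta(\cdot)$]
For $\Theta\in\R^{m\times k}$ and $a\in\R^m$, let
\[
 G_\Theta(a)=a\bigl((\Theta\T a)^{(p-1)}\bigr)\T\in\R^{m\times k},
 \qquad
 D_q(m,k)=\max_\Theta\,\dim{\rm span}\{G_\Theta(a):a\in\R^m\}.
\]
\end{definition}

The matrix $G_\Theta(a)$ is the gradient of $\frac1p\|\Theta\T a\|_p^p$ with
respect to $\Theta$. It is positively homogeneous of degree $p$ in $a$.

\begin{lemma}\label{le:kkt}
Let $\Theta=(Y-AW)/\lambda$. Then $W$ solves (\ref{eq:main}) if and only if, for
every $i$,
\[
 \|\Theta\T a_i\|_p\le1\quad\text{and}\quad w_i=\mu_i(\Theta\T a_i)^{(p-1)},
\]
where $\mu_i\ge0$, and $\mu_i=0$ whenever $\|\Theta\T a_i\|_p<1$. In this case
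\begin{equation}\label{eq:cone}
 AW=\sum_i\mu_iG_\Theta(a_i).
\end{equation}
All solutions have the same $\Theta$.
\end{lemma}

\begin{proof}
Optimality means that $\Theta\T a_i$ is a subgradient of $\|\cdot\|_q$ at $w_i$
for each $i$. The subdifferential at $0$ is the unit $\ell_p$ ball, and at other
points we use (\ref{eq:grad}). The loss is strictly convex in $AW$, so all
solutions have the same $AW$.
\end{proof}

Call $\{i:\|\Theta\T a_i\|_p=1\}$ the active set. If the matrices
$G_\Theta(a_i)$ are linearly independent on the active set, then (\ref{eq:cone})
determines $\mu$, and the solution is unique. We verify this condition by Sard's
theorem, as is standard for constraint qualifications~\cite{SR}. Some care is
needed because $|\cdot|^p$ may be only $C^1$.

\begin{theorem}\label{th:count}
Let $1<q<\infty$ and $D=D_q(m,k)$.
\begin{enumerate}
\item[i)] For all $A,Y,\lambda$, problem (\ref{eq:main}) has a $D$-sparse
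solution.
\item[ii)] For almost every $A$, the solution is unique for all $Y$ and all
$\lambda>0$.
\item[iii)] If $d\ge D$ and $\lambda>0$, there is a nonempty open set of pairs
$(A,Y)$ for which the solution is unique and has exactly $D$ nonzero rows.
\end{enumerate}
\end{theorem}

\begin{proof}
i) A solution exists because $f$ is coercive. By Carath\'eodory's theorem for
cones, (\ref{eq:cone}) can be rewritten with nonnegative coefficients $\mu'_i$
on a linearly independent subfamily of its nonzero terms. This subfamily has at
most $D$ members. The matrix with rows $\mu_i'(\Theta\T a_i)^{(p-1)}$ has the
same fitted values, and it is optimal by Lemma~\ref{le:kkt}.

ii) Call $A$ bad if there are a matrix $\Theta$ and a nonempty set $S$ such that
$\|\Theta\T a_i\|_p=1$ for $i\in S$ and the $G_\Theta(a_i)$, $i\in S$, are
dependent. The bad set is a projection of a closed set, so it is measurable. It
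is enough to show that it is null.

Fix unit vectors $u_1,\ldots,u_d$, and write $a_i=s_i^{-1/p}u_i$ with $s_i>0$.
If $A$ is bad, then for some $S$ the point $(s_i)_{i\in S}$ is a critical value
of the $C^1$ map
\[
 F_S(\Theta)=\bigl(\|\Theta\T u_i\|_p^p\bigr)_{i\in S}.
\]
Partition $\R^{m\times k}$ according to the signs, in $\{-1,0,1\}$, of all the
numbers $\ip{\theta_t}{u_i}$. Each of the finitely many cells is an open subset
of a linear subspace, and the restriction of $F_S$ to it is $C^\infty$. A
critical point of $F_S$ is also critical for the restriction to its cell. By
Sard's theorem, the critical values of $F_S$ form a null set. Fubini's theorem,
with polar coordinates for each column, now shows that the bad set is null.

iii) Choose $\Theta$ and $a_1,\ldots,a_D$ such that the $G_\Theta(a_i)$ are
independent. Rescale the $a_i$ so that $\|\Theta\T a_i\|_p=1$, and let the other
columns of $A$ be zero. Set $w_i=(\Theta\T a_i)^{(p-1)}$ and
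$Y=AW+\lambda\Theta$. By Lemma~\ref{le:kkt}, $W$ is the unique solution.

Solutions for nearby data are uniformly bounded, since
$\lambda\varpi\le f(0)$ at a solution. As the data tend to $(A,Y)$, every limit
point of solutions is optimal, and so equals $W$. Hence, for data close enough
to $(A,Y)$, every solution has its first $D$ rows nonzero, the other indices are
inactive, and the $D$ active matrices remain independent.
\end{proof}

\subsection{Computing $D_q(m,k)$ by Polynomial Interpolation}

The dimension of the span of the values of $G_\Theta$ equals the dimension of
the span of its $mk$ coordinate functions. The latter span is
\[
 V_\Theta=\Bigl\{a\mapsto\sum_{t=1}^k\ip{h_t}{a}\ip{\theta_t}{a}^{(p-1)}:
 h_1,\ldots,h_k\in\R^m\Bigr\}.
\]
We use the Alexander--Hirschowitz theorem in the following form~\cite{AH,BO}.
Let $n\ge3$ be an integer, let $m\ge2$, and let
$\theta_1,\ldots,\theta_k\in\mathbb C^m$ be generic. Then the forms
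$(h\T a)(\theta_t\T a)^{n-1}$, for $h\in\mathbb C^m$ and $t\le k$, span a space
of dimension $\min\{mk,\binom{m+n-1}{n}\}$. The only exceptions are
$(n,m,k)=(4,3,5)$, $(4,4,9)$, $(4,5,14)$ and $(3,5,7)$, where the dimension is
smaller by one.

\begin{theorem}\label{th:formula}
We have $D_q(1,k)=1$. For $m\ge2$, the number $D_q(m,k)$ is given by
(\ref{eq:formula}), apart from the three values in (\ref{eq:exceptions}).
\end{theorem}

\begin{proof}
If $m=1$ and $\Theta\ne0$, then $V_\Theta$ is spanned by $|a|^p$. Let $m\ge2$.

Suppose that $p$ is not an even integer. Choose nonzero, pairwise nonparallel
$\theta_t$, and assume that $\sum_t\ip{h_t}{a}\ip{\theta_t}{a}^{(p-1)}$ vanishes
identically. Fix $t$, and take a point $a_0\in\theta_t^\perp$ that lies on no
other hyperplane $\theta_l^\perp$. All other terms are analytic near $a_0$, so
the $t$-th term is analytic there too. On the line
$a_0+s\theta_t/\|\theta_t\|_2^2$ it equals
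\[
 \Bigl(\ip{h_t}{a_0}+s\frac{\ip{h_t}{\theta_t}}{\|\theta_t\|_2^2}\Bigr)
 {\rm sgn}(s)|s|^{p-1}.
\]
Suppose that the affine factor is not zero. If $p$ is not an integer, this
function vanishes to a noninteger order at $0$. If $p$ is odd, it equals a
nonzero polynomial for $s>0$ and the negative of that polynomial for $s<0$. Both
contradict analyticity. Thus $h_t$ is orthogonal to $\theta_t$ and to a dense
subset of $\theta_t^\perp$, so $h_t=0$. It follows that $\dim V_\Theta=mk$.

If $p=2$ and $\Theta$ has rank $r$, then $V_\Theta$ consists of the quadratic
forms that vanish on $\ker\Theta\T$. Its dimension is
$\binom{m+1}2-\binom{m-r+1}2=mr-r(r-1)/2$, which is largest for $r=\min(m,k)$.

If $p\ge4$ is even, then $s^{(p-1)}=s^{p-1}$, and $\dim V_\Theta$ is the rank of
a matrix whose entries are real polynomials in $\Theta$. Its maximum over real
$\Theta$ equals its generic value over complex $\Theta$. The
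Alexander--Hirschowitz theorem with $n=p$ completes the proof.
\end{proof}

\section{The Proposed Pruning Algorithms}

We now reduce the support of a given model without changing $AW$. The results
therefore apply to any loss that depends only on the fitted values.

\subsection{Properties of the Price of Sparsity}

\begin{lemma}\label{le:ratio}
The number $\rho_q(m,N)$ is the supremum of
$\min\{f(W):W\text{ is $N$-sparse}\}/\min f$ over all instances of
(\ref{eq:main}) with $m$ samples and $Y\ne0$.
\end{lemma}

\begin{proof}
The ratio is at most $\rho_q(m,N)$ because the loss is nonnegative. Conversely,
let $\rho$ be the supremum, and let $Y=AW\ne0$. Then
$\min f\le\lambda\varpi(W)$, so for each $\lambda$ some $N$-sparse $W_\lambda$
has $f(W_\lambda)\le\rho\lambda\varpi(W)$. If $\rho$ is finite, the $W_\lambda$
are bounded. Any limit point $W'$ as $\lambda\downarrow0$ is $N$-sparse and
satisfies $AW'=Y$ and $\varpi(W')\le\rho\varpi(W)$.
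\end{proof}

Call $W$ \emph{minimal} if it minimizes $\varpi$ among all matrices that have
the same product $AW$ and whose support lies in that of $W$. Solving this convex
problem turns any $W$ into a minimal one. If $W$ is minimal with support $S$,
the Lagrange multiplier rule gives a matrix $\Theta$ such that
\begin{equation}\label{eq:lagrange}
 \Theta\T a_i=\nabla\|w_i\|_q\qquad(i\in S).
\end{equation}
By (\ref{eq:grad}), equation (\ref{eq:cone}) then holds with $\mu_i=\|w_i\|_q$,
and $\ip{\Theta}{AW}=\varpi(W)$.

\begin{corollary}
Let $m\ge2$. Then $\rho_q(m,N)=1$ if and only if $p$ is an even integer and
$N\ge\binom{m+p-1}{p}$.
\end{corollary}

\begin{proof}
By Theorem~\ref{th:formula}, the condition says that $N\ge D_q(m,k)$ for all
$k$. If it holds, apply the reduction in Theorem~\ref{th:count}\,i) to a minimal
$W$. The penalty is unchanged, since it equals $\ip{\Theta}{AW}$ before and
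after. If $N<D_q(m,k)$, take $W$ from Theorem~\ref{th:count}\,iii). Every
$N$-sparse $W'$ with $AW'=AW$ has $\varpi(W')>\varpi(W)$, and the minimum over
such $W'$ is attained.
\end{proof}

We will use two standard smoothness estimates.

\begin{lemma}\label{le:smooth}
For $x\ne0$ and every $h$,
\[
 \|x+h\|_q-\|x\|_q-\ip{\nabla\|x\|_q}{h}\le
 \begin{cases}
 (q-1)\|h\|_q^2/(2\|x\|_q), & q\ge2,\\
 2\|h\|_q^q/\|x\|_q^{q-1}, & q<2.
 \end{cases}
\]
\end{lemma}

\begin{proof}
Let $q\ge2$. The function $\|\cdot\|_q^2$ is $C^1$, and its second derivative at
$z\ne0$ in the direction $h$ is
\[
 2(q-1)\|z\|_q^{2-q}\sum_t|z_t|^{q-2}h_t^2-2(q-2)\ip{\nabla\|z\|_q}{h}^2 .
\]
By H\"older's inequality this is at most $2(q-1)\|h\|_q^2$. Hence
\[
 \|x+h\|_q^2\le\|x\|_q^2+2\|x\|_q\ip{\nabla\|x\|_q}{h}+(q-1)\|h\|_q^2 .
\]
Now bound the square root by its tangent line at $\|x\|_q^2$.

Let $q<2$. Integrating $|s^{(q-1)}-t^{(q-1)}|\le2|s-t|^{q-1}$ in each coordinate
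gives $\|x+h\|_q^q\le\|x\|_q^q+q\ip{x^{(q-1)}}{h}+2\|h\|_q^q$. Now bound the
$q$-th root by its tangent line at $\|x\|_q^q$.
\end{proof}

\subsection{Pruning by Backward Elimination}

Let $q\ge2$. To remove a feature, we express its column through the other
selected columns and distribute its row among theirs. At a minimal model, the
first-order cost of this operation exactly cancels the norm of the deleted row.

\begin{algorithm}
\caption{Backward elimination for $q\ge2$}\label{alg:elim}
\begin{algorithmic}[1]
\REQUIRE $A$, $W$, and $N>m$
\ENSURE An $N$-sparse model with the same fitted values
\STATE Make $W$ minimal
\WHILE{the support $S$ of $W$ has more than $N$ elements}
\STATE Set $\mu_i=\|w_i\|_q$, and let $P$ be the orthogonal projector onto the
row space of the matrix with columns $\sqrt{\mu_i}\,a_i$, $i\in S$
\STATE Set $\tau_i=P_{ii}$, and choose $j$ minimizing $\mu_j\tau_j/(1-\tau_j)$
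subject to $\tau_j<1$
\STATE For $i\in S\setminus\{j\}$, add $c_iw_j$ to $w_i$, where
$c_i=P_{ij}\sqrt{\mu_i/\mu_j}\,/(1-\tau_j)$
\STATE Set $w_j=0$, and make $W$ minimal
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{le:step}
An iteration of Algorithm~\ref{alg:elim} that starts with $|S|=n>m$ preserves
$AW$, and multiplies $\varpi(W)$ by at most
$1+\frac{q-1}{2}\cdot\frac{m}{n(n-m)}$.
\end{lemma}

\begin{proof}
We have $\sum_i\tau_i={\rm rank}\,P\le m<n$, so some $\tau_j$ is less than $1$.
Every $\tau_i$ is positive, because $a_i\ne0$ by (\ref{eq:lagrange}). The
definition of $P$ gives $\sqrt{\mu_j}\,a_j=\sum_iP_{ij}\sqrt{\mu_i}\,a_i$ and
$\sum_iP_{ij}^2=\tau_j$. Therefore
\[
 a_j=\sum_{i\ne j}c_ia_i,\qquad
 \sum_{i\ne j}\frac{c_i^2}{\mu_i}=\frac{\tau_j}{\mu_j(1-\tau_j)} .
\]
The first identity shows that $AW$ is preserved. By Lemma~\ref{le:smooth} and
(\ref{eq:lagrange}), the penalty increases by at most
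\[
 -\mu_j+\sum_{i\ne j}c_i\ip{\Theta\T a_i}{w_j}
 +\frac{q-1}2\sum_{i\ne j}\frac{c_i^2\mu_j^2}{\mu_i}.
\]
The middle sum equals $\ip{\Theta\T a_j}{w_j}=\mu_j$. The increase is thus at
most $(q-1)x/2$, where $x=\mu_j\tau_j/(1-\tau_j)$. By the choice of $j$, we have
$\mu_i\ge x(1/\tau_i-1)$ for all $i\in S$. Summing and using
$\sum_i1/\tau_i\ge n^2/m$, we obtain $\varpi(W)\ge x\,n(n-m)/m$.
\end{proof}

\begin{theorem}\label{th:elim}
For $2\le q<\infty$ and $N>m$,
\[
 \rho_q(m,N)\le\Bigl(\frac N{N-m}\Bigr)^{(q-1)/2}.
\]
\end{theorem}

\begin{proof}
Each support size $n>N$ occurs in at most one iteration. Multiply the bounds of
Lemma~\ref{le:step}, using $1+s\le e^s$ and
\[
 \sum_{n>N}\frac m{n(n-m)}=\sum_{n>N}\Bigl(\frac1{n-m}-\frac1n\Bigr)
 =\sum_{n=N-m+1}^N\frac1n\le\log\frac N{N-m}.
\]
\end{proof}

\begin{remark}
For $q=2$, this is slightly weaker than the bound that follows from~\cite{NST}.
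Our argument uses the row norm only through its differentiability and the first
estimate of Lemma~\ref{le:smooth}. It therefore applies to every $2$-uniformly
smooth row norm, with the corresponding constant in place of $q-1$.
\end{remark}

\subsection{Pruning by Sampling and Correction}

For $q<2$, we sample features, as in Maurey's empirical method~\cite{Pisier},
and then correct the fitted values exactly. The first bound below makes the
correction on $2m$ additional features. The second makes it on the sampled
features, where the first-order cost cancels again. As in active $\ell_p$
regression~\cite{MMWY}, the gain over an embedding comes from estimating the
sampling error only at the optimum.

We need two published results.
\begin{itemize}
\item Lewis's theorem~\cite{Lewis}: if nonzero vectors $x_i$ span $\R^m$, there
is an invertible $T$ such that $\sum_i\|Tx_i\|_2^{p-2}(Tx_i)(Tx_i)\T=I$.
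\item The matrix Chernoff bound~\cite{Tropp}: if a random vector $b\in\R^m$
satisfies $\E\,bb\T=I$ and $\|b\|_2^2\le m$, then the average $H$ of $N$
independent copies of $bb\T$ satisfies $H\succeq I/2$ with probability at least
$1-me^{-N/(8m)}$.
\end{itemize}

\begin{theorem}\label{th:sample}
Let $1<q<2$. Then
\begin{align}
 \rho_q(m,N)&\le1+4\sqrt m\,N^{-1/p}&&\text{for }N\ge4m,\label{eq:up1}\\
 \rho_q(m,N)&\le1+8\,(m^{p/2}/N)^{q/2}&&\text{for }N\ge8m\log(3m).\label{eq:up2}
\end{align}
\end{theorem}

\begin{proof}
We may assume that $W$ is minimal, has no zero rows, and satisfies
$\varpi(W)=1$. Put $\mu_i=\|w_i\|_q$ and $u_i=w_i/\mu_i$.

We first prove (\ref{eq:up1}). Let $M={\rm diag}(\sqrt{\mu_i})$, and let $P$ be
the orthogonal projector onto the row space of $AM$. Then $A(MP)=AM$, and the
$\ell_1/\ell_2$ norm of $MP$ is $\sum_j\sqrt{\mu_jP_{jj}}\le\sqrt m$.
Theorem~\ref{th:elim}, with exponent $2$, gives a $2m$-sparse matrix $C$ with
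$AC=AM$ and $\ell_1/\ell_2$ norm at most $\sqrt{2m}$. Thus $B=CM^{-1}$ is
$2m$-sparse, and
\begin{equation}\label{eq:B}
 AB=A,\qquad \sum_j\Bigl(\sum_i\mu_iB_{ji}^2\Bigr)^{1/2}\le\sqrt{2m}.
\end{equation}
Draw $n=N-2m$ independent indices $i_1,\ldots,i_n$ with distribution $\mu$, and
set
\[
 Z=\frac1n\sum_{l=1}^ne_{i_l}u_{i_l}\T,\qquad W'=Z+B(W-Z).
\]
Then $W'$ is $N$-sparse, $AW'=AW$, $\varpi(Z)=1$, and $\E Z=W$. For independent
copies $X_l$ of a real random variable $X$, symmetrization gives
\[
 \E\Bigl|\sum_l(X_l-\E X)\Bigr|^q\le2^q\,\E\Bigl(\sum_lX_l^2\Bigr)^{q/2}
 \le2^qn\,\E|X|^q .
\]
Apply this to each coordinate of the $j$-th row of $B(W-Z)$. Since
$\|u_i\|_q=1$, the expected $\ell_q$ norm of that row is at most
\[
 2n^{-1/p}\Bigl(\sum_i\mu_i|B_{ji}|^q\Bigr)^{1/q}
 \le2n^{-1/p}\Bigl(\sum_i\mu_iB_{ji}^2\Bigr)^{1/2}.
\]
By (\ref{eq:B}) and $n\ge N/2$, we get $\E\,\varpi(W')\le1+4\sqrt m\,N^{-1/p}$.

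Next we prove (\ref{eq:up2}). We may assume that $A$ has rank $m$, since
otherwise we replace $m$ by the rank. Apply Lewis's theorem to
$x_i=\mu_i^{1/p}a_i$. Put $\nu_i=\|Tx_i\|_2^p/m$, and replace $A$ by
$m^{1/2-1/p}TA$, which does not affect the constraint $AW'=AW$. With
$s_i=(\mu_i/\nu_i)^{1/p}$ and $b_i=s_ia_i$, we have
\[
 \sum_i\nu_i=1,\qquad\|b_i\|_2^2=m,\qquad\sum_i\nu_ib_ib_i\T=I .
\]
Take $\Theta$ as in (\ref{eq:lagrange}). By homogeneity,
$AW=\sum_i\nu_iG_\Theta(b_i)$. Draw $N$ independent indices $i_l$ with
distribution $\nu$, and set
\[
 H=\frac1N\sum_lb_{i_l}b_{i_l}\T,\qquad
 R=AW-\frac1N\sum_lG_\Theta(b_{i_l}).
\]
With probability at least $2/3$ we have $H\succeq I/2$. On this event, build
$W'$ from zero by adding to row $i$, for each draw $i=i_l$, the vector
\[
 \frac{s_i^p}{N}\,u_i+\frac{s_i}{N}\,R\T H^{-1}b_i .
\]
Then $W'$ is $N$-sparse, and $AW'=\frac1N\sum_lG_\Theta(b_{i_l})+R=AW$.

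Apply Lemma~\ref{le:smooth} to each of these vectors, taking its two summands as
$x$ and $h$. Here $\nabla\|x\|_q=\Theta\T a_i$, so the terms of order zero and
one add up to $\ip{\Theta}{AW'}=1$. In the remainder the powers of $s_i$ cancel,
because $p(q-1)=q$. Writing $r_t$ for the columns of $R$, we obtain
\begin{equation}\label{eq:rem}
 \varpi(W')-1\le2\sum_t\frac1N\sum_l|r_t\T H^{-1}b_{i_l}|^q
 \le2\sum_t(r_t\T H^{-1}r_t)^{q/2}\le4\sum_t\|r_t\|_2^q .
\end{equation}
Let $v_t=(\sum_i\nu_i|\ip{\theta_t}{b_i}|^p)^{1/p}$. Then
$\sum_tv_t^p=\sum_i\mu_i=1$. Since $p>2$ and $\sum_i\nu_ib_ib_i\T=I$, we have
$\|\theta_t\|_2\le v_t$, and hence $|\ip{\theta_t}{b_i}|\le\sqrt m\,v_t$. The
vector $r_t$ is an average of $N$ independent centered vectors, so
\[
 \E\|r_t\|_2^2\le\frac mN\sum_i\nu_i|\ip{\theta_t}{b_i}|^{2p-2}
 \le\frac{m^{p/2}}N\,v_t^{2p-2}.
\]
As $(p-1)q=p$, it follows that $\E\sum_t\|r_t\|_2^q\le(m^{p/2}/N)^{q/2}$. With
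probability at least $1/2$, the sum is at most twice this bound. Some draw
satisfies both this inequality and $H\succeq I/2$, and (\ref{eq:rem}) then gives
(\ref{eq:up2}).
\end{proof}

Since $m\log(3m)=O_q(m^{p/2})$, the bound (\ref{eq:up2}) shows that
$O_q(m^{p/2}\epsilon^{-2/q})$ features suffice for a factor $1+\epsilon$, for
all $0<\epsilon\le1$.

\section{Worst-Case Designs}

We give two families of instances, which complete the proofs of
(\ref{eq:sumlarge}) and (\ref{eq:sumsmall}).

\subsection{A Two-Way Layout for $q\ge2$}

Here the features are the cells of a table, and $AW$ records its row sums and
column sums. Given any small set of cells, we perturb the dual solution so that
it remains feasible on that set and has a larger value.

\begin{theorem}\label{th:lowlarge}
Fix $2\le q<\infty$. If $N/m\to\infty$ and $N/m^2\to0$, then
\[
 \frac Nm\bigl(\rho_q(m,N)-1\bigr)\longrightarrow\frac{q-1}2 .
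\]
\end{theorem}

\begin{proof}
Theorem~\ref{th:elim} gives the upper bound. For the lower bound, let
$m_1=\lfloor\sqrt N\rfloor$ and $m_2=m-m_1$. The columns of $A$ are
$a_{ij}=(e_i,e_j)\in\R^{m_1}\times\R^{m_2}$. There is one task for each sign
vector $(\xi,\eta)\in\{\pm1\}^{m_1}\times\{\pm1\}^{m_2}$. We regard rows of
models as random variables under the uniform distribution, and use the norms
$\|w\|_q=(\E|w|^q)^{1/q}$. This multiplies $\varpi$ by a constant.

Fix $0<\beta<1$ and let $\phi_{ij}=\xi_i+\beta\eta_j$. Then
$\phi_{ij}^{(p-1)}=\alpha\xi_i+\gamma\eta_j$, where
\[
 \alpha=\frac{(1+\beta)^{p-1}+(1-\beta)^{p-1}}2,\qquad
 \gamma=\frac{(1+\beta)^{p-1}-(1-\beta)^{p-1}}2>0 .
\]
Put $L=\|\phi_{ij}\|_p$, so that $L^p=\alpha+\beta\gamma$. Let $W$ have the rows
$w_{ij}=\phi_{ij}^{(p-1)}/(m_1m_2)$. Then $\varpi(W)=L^{p-1}$. We also define
\[
 \sigma=\E|\phi_{ij}|^{p-2},\quad
 \delta=\frac{\alpha}{(p-1)\sigma},\quad
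 c=\frac{\alpha^2}{2(p-1)\sigma},\quad
 \kappa=\frac{(1-\beta)c}{\gamma}.
\]
All implied constants below depend only on $p$ and $\beta$.

For a set $S_j\subseteq\{1,\ldots,m_1\}$ of size $K_j\ge1$, let
\[
 \Delta_j=\frac1{K_j}\Bigl(\kappa\eta_j-\delta\sum_{l\in S_j}\xi_l\Bigr).
\]
We claim that there is an integer $K=K(p,\beta)$ such that
\begin{equation}\label{eq:feasible}
 \|\phi_{ij}+\Delta_j\|_p\le L\qquad\text{whenever }i\in S_j\text{ and }K_j\ge K.
\end{equation}
For $|x|\in\{1-\beta,1+\beta\}$ and every real $z$, we have
\[
 |x+z|^p\le|x|^p+p\,x^{(p-1)}z+\tfrac12p(p-1)|x|^{p-2}z^2+O(|z|^3).
\]
For $|z|\le(1-\beta)/2$ this is Taylor's theorem. For larger $|z|$, every term
is $O(|z|^3)$ because $p\le2$. If $i\in S_j$, independence of the signs gives
\[
 \E\bigl[\phi_{ij}^{(p-1)}\Delta_j\bigr]=\frac{\kappa\gamma-\delta\alpha}{K_j},
 \qquad
 \E\bigl[|\phi_{ij}|^{p-2}\Delta_j^2\bigr]
 =\frac{\sigma\delta^2}{K_j}+O(K_j^{-2}),
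\]
and $\E|\Delta_j|^3\le(\E\Delta_j^4)^{3/4}=O(K_j^{-3/2})$. Our constants satisfy
$\kappa\gamma-\delta\alpha+\frac12(p-1)\sigma\delta^2=-\beta c$. Hence
\[
 \E|\phi_{ij}+\Delta_j|^p\le L^p-\frac{p\beta c}{K_j}+O(K_j^{-3/2}),
\]
which proves (\ref{eq:feasible}).

Now let $W'$ be $N$-sparse with $AW'=AW$. We may assume $m_1\ge K$. Choose sets
$S_j\supseteq\{i:w'_{ij}\ne0\}$ with $K_j\ge K$ and $\sum_jK_j\le N+Km_2$. The
arrays $(w_{ij})$ and $(w'_{ij})$ have the same sums over $i$ and the same sums
over $j$. Moreover, $\phi_{ij}+\Delta_j$ is a term indexed by $i$ plus a term
indexed by $j$. By H\"older's inequality and (\ref{eq:feasible}),
\begin{align*}
 L\,\varpi(W')&\ge\sum_{i,j}\E\bigl[(\phi_{ij}+\Delta_j)w'_{ij}\bigr]
 =\sum_{i,j}\E\bigl[(\phi_{ij}+\Delta_j)w_{ij}\bigr]\\
 &=L^p+\frac{\kappa\gamma}{m_2}\sum_j\frac1{K_j}-\frac{\delta\alpha}{m_1}
 \ \ge\ L^p+\frac{(1-\beta)c\,m_2}{N+Km_2}-\frac{\delta\alpha}{m_1}.
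\end{align*}
Divide by $L\,\varpi(W)=L^p$. Our assumptions imply $m_2/m\to1$, $m_2/N\to0$ and
$N/(mm_1)\to0$. Therefore
\[
 \liminf\frac Nm\bigl(\rho_q(m,N)-1\bigr)\ge\frac{(1-\beta)c}{L^p}.
\]
As $\beta\downarrow0$, the numbers $\alpha$, $\sigma$ and $L$ tend to $1$. The
right-hand side thus tends to $1/(2(p-1))=(q-1)/2$.
\end{proof}

\subsection{A Random Design for $q<2$}

Here each task is fitted by a feature of its own, and the features are nearly
orthogonal.

\begin{theorem}\label{th:lowsmall}
For $1<q<2$ and $N\ge m$,
\[
 \rho_q(m,N)\ge\frac{1}{6\sqrt p}\,\sqrt m\,N^{-1/p}.
\]
\end{theorem}

\begin{proof}
Let $a,a'$ be independent uniform unit vectors in $\R^m$, and let $g$ be a
standard Gaussian vector. Since $p>2$,
\[
 \E|\ip{a}{a'}|^p=\frac{\E|g_1|^p}{\E\|g\|_2^p}\le(p/m)^{p/2}.
\]
Hence there are $4N$ unit vectors for which the average over $j$ of
$\sum_{t\ne j}|\ip{a_j}{a_t}|^p$ is at most $4N(p/m)^{p/2}$. For at least $2N$
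indices $j$, this sum is at most $8N(p/m)^{p/2}$. Take $2N$ such vectors as the
columns of $A$, and let $W=I_{2N}$. Then $\varpi(W)=2N$.

Suppose that $AW'=A$, and that the support $S$ of $W'$ has at most $N$ elements.
For each $t$ we have $1=\ip{a_t}{a_t}=\sum_{j\in S}W'_{jt}\ip{a_j}{a_t}$. Summing
over $t\notin S$ and applying H\"older's inequality to each row gives
\[
 N\le\sum_{j\in S}\|w'_j\|_q\Bigl(\sum_{t\notin S}|\ip{a_j}{a_t}|^p\Bigr)^{1/p}
 \le\varpi(W')\,(8N)^{1/p}\sqrt{p/m}.
\]
The result follows because $2\cdot8^{1/p}<6$.
\end{proof}

\section{Conclusion}

The exponent $q$ affects the sparsity of (\ref{eq:main}) in two different ways.
Exact solutions admit a bound independent of the number of tasks only for
$q=2,4/3,6/5,\ldots$, once $m\ge2$. Nearly optimal solutions admit such a bound
for every $1<q<\infty$. That bound is linear in the sample size precisely when
$q\ge2$, and it has order $m^{q/(2q-2)}$ otherwise. These are worst-case
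statements, and particular data may need far fewer features.

Three questions remain open. For $q<2$, we have found the optimal dependence on
$m$, but we do not know whether the factor $\epsilon^{-2/q}$ is optimal. For
$q>2$, we have not determined the decay of $\rho_q(m,N)-1$ once $N$ reaches
order $m^2$. Finally, $\rho_q$ allows any number of tasks, and it would be useful
to know the price of sparsity for a given $k$.

\end{document}
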